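# SHARP ERROR TERMS FOR FUZZY SEPARATION AND LAGRANGE MULTIPLIER RULES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rules of Zheng and Ng for multifunctions rest on a separation lemma for $n$ closed sets. In it, $\varepsilon$-nearest points are moved by a total distance less than $\lambda$, and each normal cone is enlarged by a ball of radius $\varepsilon/\lambda$. For every Banach space of dimension at least two, all $n\ge2$, and $\varepsilon\le\lambda$, we determine the least possible radius up to absolute constants. It is governed by the copies of $\ell_1^k$ in the dual space. In an infinite dimensional Hilbert space its order is $\min\{\varepsilon/\lambda,\ n^{-1}(\varepsilon/\lambda)^{1/3}\}$. In every space of dimension at least $2n+1$, the best constant in front of $\varepsilon/\lambda$ is shown to be $1/2$. For approximate solutions, under the same kind of bound on the total displacement, we obtain a fuzzy Lagrange multiplier rule whose residual has optimal order.

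**Key words.** nonintersection index, normal cone, coderivative, Lagrange multiplier, approximate Carathéodory theorem

**AMS subject classifications.** 49J52, 90C29, 46B07

## 1. Introduction.

Let $Y$ be a real Banach space and $A_1,\dots,A_n$ $(n\ge2)$ be closed subsets of $Y$ without a common point. Suppose that the points $a_i\in A_i$ satisfy

$$\sum_{i=1}^{n-1}\|a_i-a_n\|<\gamma(A_1,\dots,A_n)+\varepsilon,\tag{1.1}$$

where the nonintersection index $\gamma(A_1,\dots,A_n)$ is the infimum of the left-hand side over $A_1\times\dots\times A_n$. Given $\lambda>0$, one looks for $\tilde a_i\in A_i$ and $a_i^*\in Y^*$ such that

$$\sum_{i=1}^n\|\tilde a_i-a_i\|<\lambda,\tag{1.2}$$

$$a_i^*\in\mathcal N(A_i,\tilde a_i)+\eta B_{Y^*},\qquad\sum_{i=1}^n\|a_i^*\|=1,\qquad\sum_{i=1}^na_i^*=0.\tag{1.3}$$

Here $\mathcal N$ is either the Clarke normal cone or, if $Y$ is an Asplund space, the Fréchet normal cone. All our results hold for both choices.

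Zheng and Ng [16, Lemmas 2.1 and 2.2] showed that one can take $\eta=\varepsilon/\lambda$. From this they recovered the extended extremal principle of Mordukhovich, Treiman, and Zhu [10] and derived their multiplier rules for multifunctions. Versions with other product norms and with more information on the functionals were later given by Zheng and Ng [17] and by Bui and Kruger [2, 3]. In the versions known to us the error comes directly from the Ekeland principle, and in the setting (1.1)–(1.3) it remains of order $\varepsilon/\lambda$. We know of no earlier determination of the optimal error.

For $\tau>0$, let $\eta_Y(n,\tau)$ be the infimum of all $\eta$ for which (1.2) and (1.3) can be fulfilled whenever (1.1) holds and $\varepsilon/\lambda=\tau$. Thus the lemmas in [16] say that $\eta_Y(n,\tau)\le\tau$. One also has

$$\eta_Y(n,\tau)\le 2/n,\tag{1.4}$$

since $\lfloor n/2\rfloor$ pairs of opposite functionals of equal norm satisfy (1.3) for any sets. So the bound $\tau$ carries no information once $n\ge2/\tau$. Our purpose is to find the true size of $\eta_Y(n,\tau)$.

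For a normed space $V$, let $\kappa_k(V)$ be the supremum of all $\theta\ge0$ for which there are $v_1,\dots,v_k\in B_V$ with

$$\Big\|\sum_{j=1}^kt_jv_j\Big\|\ge\theta\sum_{j=1}^k|t_j|\quad\forall t\in\mathbb R^k,\tag{1.5}$$

and put

$$\psi_Y(n,\tau):=\max_{1\le k\le n}\min\{k\tau,\ \kappa_k(Y^*)\}.$$

We prove the following two assertions.

(i) If $\dim Y\ge2n+1$, then the least $c$ such that $\eta_Y(n,\tau)\le c\tau$ for all $\tau>0$ is $c=1/2$.

(ii) If $\dim Y\ge2$, then

$$2^{-11}\,\frac{\psi_Y(n,\tau)}n\le\eta_Y(n,\tau)\le2^{15}\,\frac{\psi_Y(n,\tau)}n\qquad(n\ge2,\ 0<\tau\le1).$$

The lower bound in (ii) is produced by convex polyhedra. We have not tried to optimize the two constants. In an infinite dimensional Hilbert space, (ii) gives the order $\min\{\tau,\tau^{1/3}/n\}$. In that case the total error $n\eta$ tends to zero with $\tau$ uniformly in the number of sets, and the exponent $1/3$ is best possible. Such a uniform statement holds exactly in the B-convex spaces.

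In section 4 we turn to the constrained multiobjective problem of [16]. At an exact solution all the errors in the fuzzy rule can be made arbitrarily small, so the quantitative question concerns $\varepsilon$-solutions. For $m$ constraints on a space $X$ of dimension at least two, and total displacement less than $\lambda$, we show that the optimal residual has order $\psi_X(m+2,\varepsilon/\lambda)$ whenever this number is small.

The upper bounds use an approximate Carathéodory theorem with error $O(\kappa_k)$ and absolute constants, valid in every normed space (Lemma 2.3). The closest results we know are Maurey's bound in terms of type [12] and the discrepancy bounds of Reis and Rothvoss [13]. Dimension-free results for families of convex sets appear in [1]. Our proof borrows three ideas: the use of the Sauer–Shelah lemma to find copies of $\ell_1^k$ (Elton [8]), symmetrization by a second sample (Vapnik and Chervonenkis [15]), and partial coloring by optimization of a linear form (Eldan and Singh [7]).

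## 2. Preliminaries.

We write $B_V$ for the closed unit ball of $V$, $d(\cdot,A)$ for the distance to $A$, and $\partial$ for the subdifferential of convex analysis.

A vector $h$ belongs to the Clarke tangent cone $T_c(A,a)$ if, whenever $a_l\to a$ in $A$ and $t_l\downarrow0$, there are $h_l\to h$ with $a_l+t_lh_l\in A$. The polar of this cone is the Clarke normal cone $N_c(A,a)$. It contains the Fréchet normal cone $\hat N(A,a)$, which consists of all $a^*$ with $\langle a^*,y-a\rangle\le o(\|y-a\|)$ for $y\in A$. The two normal cones agree for convex sets. For both, the normal cone to a product is the product of the normal cones. Whenever $\mathcal N=\hat N$, the spaces containing the sets are assumed to be Asplund.

The following proposition isolates the argument used in [16].

**PROPOSITION 2.1.** *Let $S$ be a closed subset of a Banach space $Z$, and let $\phi:Z\to\mathbb R$ be convex, Lipschitz, and positive on $S$. Let $\bar z\in S$ satisfy $\phi(\bar z)<\inf_S\phi+\varepsilon$, and let $r>0$. Then there are $\tilde z\in S$, $z'\in Z$, $b^*\in\mathcal N(S,\tilde z)$, and $z^*\in\partial\phi(z')$ such that*

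$$\|\tilde z-\bar z\|<r,\qquad\phi(z')>0,\qquad\|z^*+b^*\|\le\varepsilon/r.$$

*Proof.* Choose $\varepsilon'\in(0,\varepsilon)$ and $r'\in(0,r)$ with $\phi(\bar z)<\inf_S\phi+\varepsilon'$ and $\varepsilon'/r'<\varepsilon/r$. Ekeland's principle [6] yields $z_0\in S$ with $\|z_0-\bar z\|\le r'$ that minimizes $f:=\phi+(\varepsilon'/r')\|\cdot-z_0\|$ on $S$.

By [4, p. 52], $0\in\partial f(z_0)+N_c(S,z_0)$. In an Asplund space, Fabian's rule [9] (see [16, Proposition 2.2]) gives, for each $\delta>0$, points $z'\in Z$ and $\tilde z\in S$ within $\delta$ of $z_0$ with $0\in\partial f(z')+\hat N(S,\tilde z)+\delta B_{Z^*}$. Since $\phi(z_0)>0$ and $\partial f\subset\partial\phi+(\varepsilon'/r')B_{Z^*}$, the assertion follows in both cases. □

We will apply this on $Z=Y^n$ to

$$\phi(y_1,\dots,y_n)=\sum_{i=1}^{n-1}\|y_i-y_n\|.\tag{2.1}$$

At a point where $\phi>0$, the components of any subgradient add up to zero, and one of them has norm one. Hence

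$$\sum_{i=1}^nz_i^*=0\quad\text{and}\quad\sum_{i=1}^n\|z_i^*\|\ge2.\tag{2.2}$$

Next we relate (1.3) to sums of exact normals.

**LEMMA 2.1.** *Fix points $\tilde a_i\in A_i$ $(1\le i\le n)$ and $\rho>0$.*

(a) *If some $b_i^*\in\mathcal N(A_i,\tilde a_i)$ satisfy $\sum\|b_i^*\|=1$ and $\|\sum b_i^*\|\le\rho\le1/2$, then (1.3) can be fulfilled with $\eta=2\rho/n$.*

(b) *If $\|\sum b_i^*\|\ge\rho\sum\|b_i^*\|$ for all $b_i^*\in N_c(A_i,\tilde a_i)$, then (1.3) forces $n\eta\ge\rho/(1+\rho)$.*

*Proof.* For (a), subtract $n^{-1}\sum_jb_j^*$ from each $b_i^*$. The resulting functionals have sum zero, and their norms add up to at least $1/2$. Normalize them.

For (b), choose normals $b_i^*$ with $\|b_i^*-a_i^*\|\le\eta$. Then $n\eta\ge\|\sum b_i^*\|\ge\rho(1-n\eta)$. □

Let $Y\ne\{0\}$, $0<\tau\le1$, and $\psi=\psi_Y(n,\tau)$. We will use the following alternative:

$$\psi=n\tau,\quad\text{or there is }k\text{ with }k\tau\le2\psi\text{ and }\kappa_k(Y^*)\le\psi.\tag{2.3}$$

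To see it, let $j\le n$ be the largest index with $j\tau\le\kappa_j(Y^*)$, which exists because $\kappa_1(Y^*)=1$. If $j=n$, then $\psi=n\tau$. Otherwise take $k=j+1$.

The rest of this section is devoted to the Carathéodory theorem. We need the Sauer–Shelah lemma [14]: if a family of sign vectors of length $M$ has more than $\sum_{j<k}\binom Mj$ members, then on some $k$ coordinates it exhibits all $2^k$ patterns.

**LEMMA 2.2.** *Let $V$ be a normed space, $N=16k$, $v_1,\dots,v_N\in B_V$, and $\theta>\kappa_k(V)$. Call $\omega\in\{-1,1\}^N$ attained if there is $y\in B_{V^*}$ such that $\omega_j\langle y,v_j\rangle\ge\theta$ for all but at most $k$ indices $j$. Then fewer than half of the sign vectors are attained.*

*Proof.* Put $D:=\sum_{j\le k}\binom Nj\le(16\,\mathrm e)^k<2^{6k}$. Suppose that at least $2^{N-1}$ sign vectors are attained. Then a single set $T$ of $k$ indices contains the exceptional indices for at least $2^{N-1}/D$ of them. These vectors have at least $2^{N-1-k}/D>2^{8k}>D$ different restrictions to the complement of $T$.

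Hence there is a set $J$ of $k$ indices outside $T$ on which all patterns occur. Given reals $t_j$ $(j\in J)$, take $y$ corresponding to their signs. Then

$$\Big\|\sum_{j\in J}t_jv_j\Big\|\ge\sum_{j\in J}t_j\langle y,v_j\rangle\ge\theta\sum_{j\in J}|t_j|,$$

which contradicts $\theta>\kappa_k(V)$. □

**LEMMA 2.3.** *Let $V$ be a normed space, $U$ a nonempty finite subset of $B_V$, and $k\ge1$. Every point of $\operatorname{conv}U$ lies within $2^{12}\kappa_k(V)$ of a convex combination of at most $32k$ points of $U$.*

*Proof.* Fix $\theta>\kappa_k(V)$ and put $N=16k$.

*Step 1. A convex combination of points of $U$ with more than $32k$ positive weights lies within $2\theta$ of one with at least $k$ fewer positive weights.*

Arrange $2N$ of its points in pairs $(p_j,q_j)$ with positive weights $(\alpha_j,\beta_j)$, and put $v_j=(p_j-q_j)/2$. By Lemma 2.2 some $\omega$ is not attained. Let $t$ minimize the convex function

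$$\Big\|\sum_jt_jv_j\Big\|-\theta\sum_j\omega_jt_j\quad\text{on}\quad\prod_{j=1}^N[-\alpha_j,\beta_j].$$

Comparison with the origin gives $\|\sum t_jv_j\|\le\theta\sum|t_j|\le\theta$. The optimality condition provides $y\in B_{V^*}$ with $\langle y,v_j\rangle=\theta\omega_j$ whenever $-\alpha_j<t_j<\beta_j$. Since $\omega$ is not attained, more than $k$ of the $t_j$ are endpoints of their intervals.

Replace the weights $(\alpha_j,\beta_j)$ by $(\alpha_j+t_j,\beta_j-t_j)$. More than $k$ weights vanish, and the combination moves by $2\sum t_jv_j$.

*Step 2. Every $x\in\operatorname{conv}U$ lies within $\theta/16$ of a set*

$$\tfrac1{64}\operatorname{conv}\{p_1,\dots,p_N\}+\tfrac{63}{64}\operatorname{conv}U\quad\text{with }p_1,\dots,p_N\in U.$$

Suppose not. Let $\mu$ be a probability measure on $U$ with barycenter $x$, and let $p_1,\dots,p_N,q_1,\dots,q_N$ be independent random points with law $\mu$. By separation there is a unit functional $y$, depending only on the $p_j$, such that

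$$a:=\min_j\langle y,p_j-x\rangle\quad\text{and}\quad b:=-\min_{u\in U}\langle y,u-x\rangle\ge0$$

satisfy $a-63b>4\theta$.

The function $\varphi(u):=\langle y,u-x\rangle+b$ is nonnegative on $U$ and has $\mu$-mean $b$. With $h:=32b+2\theta$, we have $\varphi(p_j)\ge a+b>2h$ for all $j$. Conditionally on the $p_j$, Markov's inequality shows that each event $\varphi(q_j)>h$ has probability at most $1/32$. The expected number of these events that occur is at most $k/2$. So, with probability at least $1/2$, at most $k$ of them occur. For each remaining $j$, the vector $v_j:=(p_j-q_j)/2$ satisfies $\langle y,v_j\rangle\ge h/2\ge\theta$.

Thus $(1,\dots,1)$ is attained for $(v_j)$ with probability at least $1/2$. The $v_j$ are independent and symmetric, so the same is true of every sign vector. For some realization, therefore, at least half of the sign vectors are attained. This contradicts Lemma 2.2.

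*Step 3.* Let $\Sigma$ be the compact set of convex combinations of at most $32k$ points of $U$, and let $E:=\max\{d(x,\Sigma):x\in\operatorname{conv}U\}$.

By Step 2, any $x\in\operatorname{conv}U$ is within $\theta/16$ of a point $\frac1{64}x'+\frac{63}{64}x''$, where $x'$ uses at most $16k$ points and $x''\in\operatorname{conv}U$. Replace $x''$ by a nearest point of $\Sigma$. The new combination uses at most $48k$ points, and at most 16 applications of Step 1 bring it into $\Sigma$. Hence

$$E\le\frac\theta{16}+\frac{63}{64}E+32\theta,$$

so $E\le2052\,\theta$. Let $\theta\downarrow\kappa_k(V)$. □

*Remark.* Lemma 2.3 is optimal in every space, apart from its two constants. If $v_1,\dots,v_{2k}$ satisfy the estimate (1.5) with constant $\theta$, then their average is at distance at least $\theta$ from every convex combination of $k$ of them.

## 3. Sharp separation estimates.

We first keep the number of sets fixed. The upper bound in the next theorem is implicit in the proof in [16]. What is new is the example showing that it cannot be lowered.

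**THEOREM 3.1.** *For every Banach space $Y$, $n\ge2$, and $\tau>0$, one has $\eta_Y(n,\tau)\le\tau/2$. If $\dim Y\ge2n+1$, then*

$$\lim_{\tau\downarrow0}\frac{\eta_Y(n,\tau)}\tau=\frac12.$$

*Proof.* Give $Y^n$ the sum norm, and apply Proposition 2.1 to (2.1) with $S=\prod A_i$ and $r=\lambda$. By (2.2), the functionals $a_i^*:=-z_i^*/\sum_j\|z_j^*\|$ satisfy (1.3) with $\eta=\tau/2$.

For the lower bound we build sets whose normals can cancel well only if all $n$ points are moved far. Choose unit vectors $e,p\in Y$ with $d(p,\mathbb Re)=1$, and unit functionals $s,g\in Y^*$ with

$$s(e)=1,\qquad g(e)=0,\qquad g(p)=1.$$

Since $\dim Y\ge2n+1$, there are linearly independent $w_1,\dots,w_{n-1},z_1,\dots,z_n\in Y^*$ vanishing at $e$ and $p$. Put $w_n:=-\sum_{i<n}w_i$. For each $i_0$, the functionals

$$s,\quad g,\quad w_i\ (i\ne i_0),\quad z_1,\dots,z_n\tag{3.1}$$

are linearly independent.

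Fix $\delta\in(0,1)$. Take $C^1$ functions $\chi,\beta$ on $\mathbb R$, with $|\chi'|,|\beta'|\le L$ for some $L$, such that

- $\chi=0$ on $(-\infty,1]$ and $\chi>0$ on $(1,\infty)$;
- $\beta=\frac34$ on $(-\infty,1]$, $\beta=\frac1{4n}$ on $[1+\delta,\infty)$, and $\frac1{4n}\le\beta\le\frac34$ everywhere.

Let $c_1=1/2$ and $c_i=0$ for $i>1$. For small $\alpha>0$ and $j\in\mathbb Z$, define

$$P_{ij}:=\big\{y:\ z_i(y)=(-1)^j\alpha\chi(s(y)),\ \ |w_i(y)-\alpha(j+c_i)|\le\alpha\beta(s(y))\big\}$$

and $W_i:=\bigcup_jP_{ij}$. The union is locally finite, so $W_i$ is closed. In the half-space $\{s\le1\}$ it coincides with $\ker z_i$, and beyond it splits tangentially into strips. Put

$$H_1:=\{g+\alpha s\ge\alpha(1+\delta)\},\quad H_2:=\{g\le0\},\quad H_i:=Y\ (i>2),\quad A_i:=W_i\cap H_i.$$

A common point $y$ of the $A_i$ would have $s(y)\ge1+\delta$. Then $0=\sum_iw_i(y)/\alpha$ would be within $1/4$ of $\mathbb Z+1/2$, which is impossible. Thus $\bigcap A_i=\emptyset$. Let

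$$a_1:=\alpha(1+2\delta)p,\quad a_2=\dots=a_n:=0,\quad\varepsilon:=\alpha(1+3\delta),\quad\lambda:=n-\varepsilon.$$

For small $\alpha$ we have $a_i\in A_i$, and (1.1) holds.

Put $g_1:=-g-\alpha s$, $g_2:=g$, and $g_i:=0$ for $i>2$. We claim that for $y\in A_i$ every $b_i^*\in N_c(A_i,y)$ has the form

$$b_i^*=t_ig_i+\xi_iw_i+\zeta_iz_i+\theta_is,\qquad t_i\ge0,\quad|\theta_i|\le L\alpha(|\xi_i|+|\zeta_i|),\tag{3.2}$$

with $\xi_i=0$ if $s(y)<1$.

If $s(y)<1$, then $A_i$ agrees with $\ker z_i\cap H_i$ near $y$, and the claim is clear. Let $s(y)\ge1$. As $\beta\le3/4$, the point $y$ belongs either to one $P_{ij}$ or to two with consecutive indices. In the second case $\chi(s(y))=0$, so $s(y)=1$, $\chi'(s(y))=0$, and $\beta(s(y))=3/4$. The inequality involving $w_i$ is then active for at most one of the two pieces.

In either case, the equations of the pieces through $y$ have a common gradient $z_i\pm\alpha\chi'(s(y))s$. Altogether at most one inequality involving $w_i$ is active, with gradient $\pm w_i-\alpha\beta'(s(y))s$. For $i\le2$ the inequality defining $H_i$ may also be active, with gradient $g_i$. These gradients are linearly independent, so the Clarke tangent cone of each piece $P_{ij}\cap H_i$ through $y$ is its linearized cone.

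By the definition of $T_c$, a vector tangent to all these pieces is tangent to their union. Hence $T_c(A_i,y)$ contains the cone defined by the one linearized equation and the at most two linearized inequalities. Taking polars gives (3.2).

Now let the $\tilde a_i$ satisfy (1.2). Then $\sum\|\tilde a_i\|<n$, so $s(\tilde a_{i_0})<1$ for some $i_0$. Take $b_i^*\in N_c(A_i,\tilde a_i)$ and put $R:=\|\sum b_i^*\|$. By (3.2),

$$\sum_ib_i^*=(t_2-t_1)g+\sum_{i\ne i_0}\xi_iw_i+\sum_i\zeta_iz_i+\Big(\sum_i\theta_i-\alpha t_1\Big)s.$$

The linear independence of (3.1) gives a constant $K_1$, independent of $\alpha$ and of the points, such that

$$|t_2-t_1|+\sum_i(|\xi_i|+|\zeta_i|)\le K_1R.$$

Evaluating $\sum b_i^*$ at $e$, we get $\alpha t_1\le R+L\alpha K_1R$. Since $\|g_1\|\le1+\alpha$ and $\|g_2\|=1$, it follows that

$$\sum_i\|b_i^*\|\le\Big(\frac2\alpha+K_2\Big)R,$$

where $K_2$ is again independent of $\alpha$ and of the points. Lemma 2.1(b) now yields

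$$\eta_Y(n,\tau)\ge\frac{\alpha}{n\,(2+(K_2+1)\alpha)}\quad\text{for}\quad\tau=\frac{\alpha(1+3\delta)}{n-\alpha(1+3\delta)}.$$

Every small $\tau$ is of this form. Therefore $\liminf_{\tau\downarrow0}\eta_Y(n,\tau)/\tau\ge1/(2+6\delta)$. Let $\delta\downarrow0$. □

We now let $n$ vary. The following construction supplies the lower bounds both here and in section 4.

**LEMMA 3.1.** *Let $\dim Y\ge2$, $n\ge2$, $m\ge\max\{1,n-2\}$, $0<\tau\le1$, and $\psi=\psi_Y(n,\tau)$. There are $f_0\in Y^*$ with $1\le\|f_0\|\le2$ and $3$-Lipschitz functions $f_1,\dots,f_m$, each the maximum of two affine functions, with the following properties.*

(a) *$f_i(0)=0$ for all $i$, and $f_0(y)\ge-1$ whenever $f_1(y),\dots,f_m(y)\le0$.*

(b) *If $\sum_{i=1}^m\|y_i\|<3/\tau$, $\xi_i^*\in\partial f_i(y_i)$, and $\nu_0,\dots,\nu_m\ge0$, then*

$$\Big\|\nu_0f_0+\sum_{i=1}^m\nu_i\xi_i^*\Big\|\ge\frac\psi{432}\sum_{i=0}^m\nu_i.$$

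*Proof.* Choose $j\le n$ with $\psi=\min\{j\tau,\kappa_j(Y^*)\}$. Put $k:=\max\{1,j-2\}$ and $\sigma:=\psi/18$. Then $j/3\le k\le m$ and $0<\sigma<1$.

If $k\ge2$, then $\kappa_{k+2}(Y^*)>\sigma$. So $\dim Y^*\ge k+2$, and there are $v_1,\dots,v_k\in B_{Y^*}$ satisfying (1.5) with constant $\sigma$. If $k=1$, put $v_1:=0$. In both cases let $E$ be the span of the $v_i$, and choose unit functionals $g,h$ with

$$d(g,E)=1\quad\text{and}\quad d(h,E+\mathbb Rg)=1.$$

Set $u_i:=g+v_i$ and

$$f_0:=-\frac1k\sum_{i=1}^ku_i,\qquad f_i(y):=u_i(y)-\min\{\sigma h(y),1\}\quad(1\le i\le k),$$

and let $f_i:=f_k$ for $k<i\le m$. The norm bounds and (a) are immediate.

For $i\le k$, every subgradient of $f_i$ at $y$ equals $u_i-\theta\sigma h$ with $\theta\in[0,1]$, and $\theta=1$ if $\|y\|<1/\sigma$. In (b), merge the terms with $i\ge k$ into one, and call its total weight $\nu_k$. The norm to be estimated becomes

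$$R=\Big\|\sum_{i=1}^kt_iu_i-\sigma\Big(\sum_{i=1}^k\theta_i\nu_i\Big)h\Big\|,\qquad t_i:=\nu_i-\frac{\nu_0}k,\quad\theta_i\in[0,1].$$

Fewer than $3\sigma/\tau\le j/6\le k/2$ of the points $y_i$ have norm at least $1/\sigma$. Thus we have $\theta_i=1$ on a set $I$ of more than $k/2$ indices.

By the choice of $h$, we get $\sigma\sum_{i\in I}\nu_i\le R$ and $\|\sum t_iu_i\|\le2R$. By the choice of $g$, it follows that $|\sum t_i|\le2R$ and $\|\sum t_iv_i\|\le4R$. Hence $\sigma\sum|t_i|\le4R$, by (1.5) if $k\ge2$ and by $|t_1|\le2R$ if $k=1$. Consequently

$$\frac{\nu_0}2\le\sum_{i\in I}(\nu_i-t_i)\le\frac{5R}\sigma,\qquad\sum_{i=0}^k\nu_i\le2\nu_0+\sum_{i=1}^k|t_i|\le\frac{24R}\sigma=\frac{432R}\psi.$$

This is (b). □

**THEOREM 3.2.** *Let $Y$ be a Banach space with $\dim Y\ge2$, and let $n\ge2$ and $0<\tau\le1$. Then*

$$2^{-11}\psi_Y(n,\tau)\le n\,\eta_Y(n,\tau)\le2^{15}\psi_Y(n,\tau).$$

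*The lower bound persists if each $A_i$ is required to be an intersection of at most two closed half-spaces.*

*Proof.* Write $\psi=\psi_Y(n,\tau)$. For the lower bound, use Lemma 3.1 with $m=n-1$ and put

$$A_1:=\{f_0\le-2\},\qquad A_{i+1}:=\{f_i\le0\}\quad(1\le i\le n-1).$$

By (a), these sets have no common point. Take $a_1\in A_1$ with $\|a_1\|<3$ and $a_2=\dots=a_n=0$. Then (1.1) holds with $\varepsilon=3$. Let $\lambda=3/\tau$, and let the $\tilde a_i$ satisfy (1.2).

A normal to $A_1$ has the form $\nu_0f_0$ with $\nu_0\ge0$. A normal to $A_{i+1}$ at $\tilde a_{i+1}$ has the form $\nu_i\xi_i^*$ with $\nu_i\ge0$ and $\xi_i^*\in\partial f_i(\tilde a_{i+1})$. Their norms add up to at most $3\sum\nu_i$. By (b), Lemma 2.1(b) applies with $\rho=\psi/1296$. It gives $n\eta_Y(n,\tau)\ge\psi/1297$.

For the upper bound, (1.4) allows us to assume $\psi\le2^{-14}$. If $\psi=n\tau$, use Theorem 3.1. Otherwise take $k$ as in (2.3), so that $32k\tau\le64\psi\le1$.

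Give $Y^n$ the maximum norm, and apply Proposition 2.1 to (2.1) with $S=\prod A_i$ and $r=\lambda/(32k)$. We obtain $\tilde a_i\in A_i$ and $b_i^*\in\mathcal N(A_i,\tilde a_i)$ with

$$\|\tilde a_i-a_i\|<\frac\lambda{32k}\quad\text{and}\quad\sum_i\|z_i^*+b_i^*\|\le64\psi.$$

By (2.2), $\sum\|b_i^*\|\ge1$ and $\|\sum b_i^*\|\le64\psi$. Thus the convex hull of the unit normals $b_i^*/\|b_i^*\|$ $(b_i^*\ne0)$ contains a point of norm at most $64\psi$. By Lemma 2.3, a convex combination of at most $32k$ of them has norm at most $64\psi+2^{12}\psi\le2^{13}\psi$.

For each index not used in this combination, replace $\tilde a_i$ by $a_i$ and take the zero normal. Then (1.2) holds, and Lemma 2.1(a) gives (1.3) with $\eta=2^{14}\psi/n$. □

**COROLLARY 3.1.** *Let $Y=L_p(\mu)$, $1<p<\infty$, have dimension $d\in[2,\infty]$, and put $q=\max\{2,p\}$. For $n\ge2$ and $0<\tau\le1$,*

$$\eta_Y(n,\tau)\asymp\min\Big\{\tau,\ \frac{d\tau}n,\ \frac{\tau^{1/(q+1)}}n\Big\},$$

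*with constants depending only on $p$. This includes Hilbert spaces, for which $q=2$.*

*Proof.* Let $p'$ and $q'$ be the conjugate exponents. Since $L_{p'}(\mu)$ has type $q'$ [5, Chapter 11], any $k$ vectors of its unit ball have a signed sum of norm at most $C_pk^{1/q'}$. Thus $\kappa_k(Y^*)\le C_pk^{-1/q}$. Also $\kappa_k(Y^*)=0$ for $k>d$. As $\min\{k\tau,k^{-1/q}\}\le\tau^{1/(q+1)}$, Theorem 3.2 gives the upper estimate.

Conversely, let $k$ be the largest power of two not exceeding $\min\{n,d,\tau^{-q/(q+1)}\}$. The space $Y^*$ contains $\ell_{p'}^k$ isometrically. In that subspace (1.5) holds with $\theta=k^{-1/q}$: use the unit vector basis if $p\ge2$, and the normalized Walsh system if $p<2$. Since $k\tau\le k^{-1/q}$, we get $\psi_Y(n,\tau)\ge k\tau$, and the lower estimate follows. □

Recall that a Banach space $V$ is B-convex if it does not contain the spaces $\ell_1^k$ uniformly, that is, if $\kappa_k(V)\to0$. It is known that $V$ is B-convex if and only if $V^*$ is, and that otherwise $\kappa_k(V)=1$ for all $k$ (see [5, Chapter 13]).

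**COROLLARY 3.2.** *Let $\dim Y\ge2$. Then*

$$\lim_{\tau\downarrow0}\ \sup_{n\ge2}\ n\,\eta_Y(n,\tau)=0$$

*if and only if $Y$ is B-convex. If $Y$ is not B-convex (for example, $c_0$, $\ell_1$, or $C[0,1]$), then $\eta_Y(n,\tau)\asymp\min\{\tau,1/n\}$ for $n\ge2$ and $0<\tau\le1$, with absolute constants.*

*Proof.* The sequence $\kappa_k(Y^*)$ is nonincreasing, so $\psi_Y(n,\tau)\le\max\{k\tau,\kappa_k(Y^*)\}$ for all $n$ and $k$. Hence $\sup_n\psi_Y(n,\tau)\to0$ if $Y$ is B-convex. Otherwise $\psi_Y(n,\tau)=\min\{n\tau,1\}$. Apply Theorem 3.2. □

## 4. Fuzzy Lagrange multiplier rules.

Let $X\ne\{0\}$ and $Y_0,\dots,Y_m$ be Banach spaces, and let $\Omega\subset X$ be closed. Let $F_i:X\to2^{Y_i}$ have closed graphs, and let $C_i\subset Y_i$ be closed convex cones with positive dual cones $C_i^+$. As in [16], we consider

$$C_0\text{-}\min F_0(x),\qquad F_i(x)\cap-C_i\ne\emptyset\ \ (1\le i\le m),\qquad x\in\Omega.\tag{4.1}$$

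We write $x^*\in D^*F(x,y)(y^*)$ if $(x^*,-y^*)\in\mathcal N(\operatorname{Gr}F,(x,y))$.

Let $\bar x$ be feasible and $\bar y_0\in F_0(\bar x)$. We call $(\bar x,\bar y_0)$ an *$\varepsilon$-solution* if there is $v\in Y_0$ with $\|v\|<\varepsilon$ such that

$$F_0(x)\cap(\bar y_0-v-C_0)=\emptyset\quad\text{for every feasible }x.$$

If $C_0$ is not a subspace, a Pareto solution is an $\varepsilon$-solution for every $\varepsilon>0$: take a small $v\in C_0\setminus(-C_0)$. For scalar problems, necessary conditions at approximate solutions were studied by Mordukhovich and Wang [11].

**THEOREM 4.1.** *Let $(\bar x,\bar y_0)$ be an $\varepsilon$-solution of (4.1), and let $\bar y_i\in F_i(\bar x)\cap-C_i$ $(1\le i\le m)$. Let $\lambda\ge\varepsilon$ be such that $\psi:=\psi_X(m+2,\varepsilon/\lambda)\le2^{-8}$. Then there are $w\in\Omega$, $(x_i,y_i)\in\operatorname{Gr}F_i$, $w^*\in\mathcal N(\Omega,w)$, $y_i^*\in Y_i^*$, and $x_i^*\in D^*F_i(x_i,y_i)(y_i^*)$ such that*

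$$\|w-\bar x\|+\sum_{i=0}^m\max\{\|x_i-\bar x\|,\|y_i-\bar y_i\|\}<\lambda,\tag{4.2}$$

$$\|w^*\|+\sum_{i=0}^m(\|x_i^*\|+\|y_i^*\|)=1,\tag{4.3}$$

$$\Big\|w^*+\sum_{i=0}^mx_i^*\Big\|+\sum_{i=0}^md(y_i^*,C_i^+)\le2^{13}\psi.\tag{4.4}$$

*Proof.* Let $\tau=\varepsilon/\lambda$, and call the left-hand side of (4.4) the residual. Apply (2.3) to $X$ with $n=m+2$. Put $K:=m+2$ in the first case and $K:=64k$ in the second. In both cases $K\tau\le128\psi\le1/2$.

Give $Z:=X\times\prod_{i=0}^m(X\times Y_i)$ the maximum norm. Put $S:=\Omega\times\prod_{i=0}^m\operatorname{Gr}F_i$ and

$$\phi\big(w,(x_i,y_i)_i\big):=\sum_{i=0}^m\|x_i-w\|+d(y_0,\bar y_0-v-C_0)+\sum_{i=1}^md(y_i,-C_i).$$

By the definition of an $\varepsilon$-solution, $\phi$ is positive on $S$, and its value at $\bar z:=(\bar x,(\bar x,\bar y_i)_i)$ is less than $\varepsilon$. At any point where $\phi>0$, each subgradient has the form

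$$z^*=\Big(-\sum_i\xi_i^*,\ (\xi_i^*,c_i^*)_i\Big),\qquad c_i^*\in C_i^+,$$

and some $\xi_i^*$ or $c_i^*$ has norm one.

Proposition 2.1 with $r=\lambda/K$ gives a point $(w,(x_i,y_i)_i)\in S$ at distance less than $\lambda/K$ from $\bar z$. It also gives a normal $b^*=(w^*,(x_i^*,-y_i^*)_i)$ at this point with $\|z^*+b^*\|\le K\tau$ for such a subgradient $z^*$. Therefore $\|b^*\|\ge1/2$, and the residual is at most $K\tau$. After division by $\|b^*\|$, (4.3) holds and the residual is at most $256\psi$. In the first case of (2.3), (4.2) holds as well, and we are done.

In the second case, let $V:=X^*\times\mathbb R$ with the sum norm. We have

$$\kappa_{2k}(V)\le\kappa_k(X^*)\le\psi.$$

Indeed, given $2k$ vectors of $B_V$ satisfying the estimate (1.5), split them into pairs. In each pair form a linear combination whose last coordinate vanishes and whose coefficients have absolute sum one. The resulting $k$ vectors lie in $B_{X^*}$ and satisfy (1.5) with the same constant.

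Put $\mu_i:=\|x_i^*\|+\|y_i^*\|$, and consider the vectors

$$\|w^*\|^{-1}(w^*,0)\quad\text{and}\quad\mu_i^{-1}\big(x_i^*,\,d(y_i^*,C_i^+)\big)\quad(0\le i\le m),$$

omitting those with zero denominator. They lie in $B_V$, and the residual is the norm of their convex combination with weights $\|w^*\|$ and $\mu_i$. By Lemma 2.3, some convex combination of at most $64k=K$ of them has norm at most $256\psi+2^{12}\psi\le2^{13}\psi$.

Rescale $w^*$ and the pairs $(x_i^*,y_i^*)$ according to the new weights. By positive homogeneity, (4.3) and (4.4) hold. Wherever the new weight is zero, return the corresponding point to $\bar x$ or $(\bar x,\bar y_i)$. At most $K$ points remain displaced, so (4.2) holds. □

*Remark.* The bound (4.4) does not depend on the spaces $Y_i$ or the cones $C_i$. If $X$ is a Hilbert space, it is at most $2^{13}(\varepsilon/\lambda)^{1/3}$ for any number of constraints. Since $\|w-\bar x\|<\lambda$, one may replace $\Omega$ by $\Omega\cap(\bar x+\lambda B_X)$, so the theorem also covers local solutions.

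Finally, the order in (4.4) cannot be improved, even for scalar convex programs.

**THEOREM 4.2.** *Let $\dim X\ge2$, $m\ge1$, and $0<\tau\le1$. There is a problem (4.1) with $\Omega=X$, $Y_i=\mathbb R$, $C_i=\mathbb R_+$, and $F_i(x)=[f_i(x),\infty)$, where the $f_i$ are convex, Lipschitz, and piecewise affine, that has the following property. With $\varepsilon=3$, $\lambda=3/\tau$, $\bar x=0$, and all $\bar y_i=0$, the pair $(\bar x,\bar y_0)$ is an $\varepsilon$-solution, and all points and multipliers as in Theorem 4.1 that satisfy (4.2) and (4.3) obey*

$$\Big\|w^*+\sum_{i=0}^mx_i^*\Big\|\ge2^{-11}\psi_X(m+2,\tau).$$

*Proof.* Take $f_0,\dots,f_m$ from Lemma 3.1 with $Y=X$ and $n=m+2$. By (a), we have $\bar y_i\in F_i(\bar x)\cap-C_i$, and $(0,0)$ is a $3$-solution with $v=2$.

Since $\Omega=X$, we have $w^*=0$. The graph of $F_i$ is the epigraph of the continuous convex function $f_i$. Hence $x_i^*\in D^*F_i(x_i,y_i)(y_i^*)$ implies $y_i^*\ge0$ and $x_i^*\in y_i^*\partial f_i(x_i)$. In particular $\|x_i^*\|\le3y_i^*$, and (4.3) gives $\sum y_i^*\ge1/4$. By (4.2), Lemma 3.1(b) applies with $\nu_i=y_i^*$. It yields

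$$\Big\|\sum_{i=0}^mx_i^*\Big\|\ge\frac{\psi_X(m+2,\tau)}{1728}\ge2^{-11}\psi_X(m+2,\tau).\qquad\square$$

## REFERENCES

[1] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai, *Theorems of Carathéodory, Helly, and Tverberg without dimension*, Discrete Comput. Geom., 64 (2020), pp. 233–258.

[2] H. T. Bui and A. Y. Kruger, *Extremality, stationarity and generalized separation of collections of sets*, arXiv:1808.05740, 2018.

[3] H. T. Bui and A. Y. Kruger, *Necessary conditions for non-intersection of collections of sets*, arXiv:1909.08995, 2019.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] J. Diestel, H. Jarchow, and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, Cambridge, 1995.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[7] R. Eldan and M. Singh, *Efficient algorithms for discrepancy minimization in convex sets*, Random Structures Algorithms, 53 (2018), pp. 289–307.

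[8] J. Elton, *Sign-embeddings of $\ell_1^n$*, Trans. Amer. Math. Soc., 279 (1983), pp. 113–124.

[9] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys., 30 (1989), pp. 51–56.

[10] B. S. Mordukhovich, J. S. Treiman, and Q. J. Zhu, *An extended extremal principle with applications to multiobjective optimization*, SIAM J. Optim., 14 (2003), pp. 359–379.

[11] B. S. Mordukhovich and B. Wang, *Necessary suboptimality and optimality conditions via variational principles*, SIAM J. Control Optim., 41 (2002), pp. 623–640.

[12] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique, Palaiseau, 1981.

[13] V. Reis and T. Rothvoss, *Approximate Carathéodory bounds via discrepancy theory*, preprint, 2022.

[14] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972), pp. 145–147.

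[15] V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl., 16 (1971), pp. 264–280.

[16] X. Y. Zheng and K. F. Ng, *The Lagrange multiplier rule for multifunctions in Banach spaces*, SIAM J. Optim., 17 (2006), pp. 1154–1175.

[17] X. Y. Zheng and K. F. Ng, *A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization*, SIAM J. Optim., 21 (2011), pp. 886–911.
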